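# The Quantile-Truncated Step Size Calibrates Itself: The Exact Convergence Region of Hard Thresholding Pursuit for LAD

Claude

*Autonomous unpublished manuscript*

**Abstract.** Xu, Li and Zheng recover sparse signals from measurements with outliers by running hard thresholding pursuit on the least absolute deviations (LAD) loss. Their step size is $\mu\sqrt{\pi/2}$ times the sum of the $\tau m$ smallest absolute residuals. We ask why one value of $\mu$ can serve very different outlier fractions $p$. For Gaussian measurements and any outlier vector independent of the matrix, we determine the convergence region, up to an arbitrarily small margin in $\mu$. It is
$$p\le 1-\tau,\qquad 0<\mu<\frac{\sqrt{2\pi}}{(1-p)^2(1-e^{-q^2/2})},\qquad q=\Phi^{-1}\Big(\frac12+\frac{\tau}{2(1-p)}\Big).$$
The region does not depend on the sizes or signs of the outliers, and it reaches beyond $p=1/2$. The reason is that the truncated residual cancels the damping that outliers cause in the subgradient, so each update is nearly a Newton step. With $\tau=1/2$ and $\mu=6$, the error decays like $5^{-k}$ for every $p\le1/2$. A clipped update makes the cancellation exact for every noise vector, and attains the optimal error rate with no step size or noise scale to tune.

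## 1 Introduction

### 1.1 Problem Setup

We observe
$$\mathbf b=\mathbf A\mathbf x_0+\boldsymbol\eta+\mathbf e. \tag{1.1}$$
The matrix $\mathbf A\in\mathbb R^{m\times n}$ has i.i.d. $\mathcal N(0,m^{-2})$ entries, and $\mathbf x_0$ has support $S$ of size $s$. The outlier vector $\boldsymbol\eta$ has support $T$ of size $pm$. It is arbitrary but fixed before $\mathbf A$ is drawn; such outliers are called *oblivious*. The noise $\mathbf e\sim\mathcal N(\mathbf 0,\sigma_0^2m^{-2}\mathbf I)$ is independent of $\mathbf A$, and $\sigma_0=0$ is allowed.

The algorithms FHTP$_1$ and GFHTP$_1$ of [1] move along $\mathbf A^\top\mathrm{sign}(\mathbf b-\mathbf A\mathbf u)$, with a step proportional to a truncated $\ell_1$ norm of the residual. Outliers shorten the useful part of this direction, and they enlarge the truncated norm. Both effects depend on the sizes of the outliers relative to the current error, so both change during a run.

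**Question.** What is the product of these two effects? For which $(p,\tau,\mu)$ does the iteration converge, and does the answer depend on the sizes of the outliers?

### 1.2 Related Work

Subgradient methods for sharp problems usually use geometrically decaying steps, tuned to the sharpness constant and the initial distance [2]. For robust sparse regression with dense noise, Shen et al. [3] reach the optimal error with a schedule that first decays and then stays constant.

Residual quantiles were used as step sizes by Haddock et al. [4] and Zheng et al. [5]. Recent analyses of quantile Kaczmarz methods include [6, 7]. These works give sufficient conditions for convergence, several of them under stronger corruption models than ours. The analysis in [1] assumes $p<1/2$. For $\tau=0.5$ and $p=0.05$ it gives roughly $1.37<\mu<3.34$, although the experiments there favor $\mu=6$.

Oblivious outliers can be tolerated in any fraction below one by other methods [8, 9, 10]. Suppose a fraction $\alpha$ of the noise entries is bounded by a known scale. Then a penalized Huber estimator has the optimal error, of order $\alpha^{-1}\sqrt{s\log n/m}$ times that scale [10]. Against outliers chosen after seeing $\mathbf A$, LAD breaks down at $p\approx0.239$ [11].

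We build on three known ideas.

- For Gaussian designs, the expected LAD subgradient is a scalar multiple of the error. See Pesme and Flammarion [12] and Ma and Fattahi [13].
- Order statistics estimate a reciprocal density [14], and a density estimate gives a local Newton step in quantile regression [15].
- Friedman [16] clips residuals at a quantile. Donoho and Montanari [17] calibrate a score function by fixing its average slope.

### 1.3 Motivation and Contributions

The analysis in [1] bounds the step size and the subgradient separately. We bound their product, and obtain the following results.

**(a) Exact convergence region.** We determine when the update of [1] converges, and its asymptotic rate (Theorems 3.1 and 3.2). The condition $p\le1-\tau$ is sharp to a single outlier. To our knowledge, no such characterization was known for a quantile-based step size.

**(b) A rate that is uniform over the outliers.** One choice of parameters gives the factor $1/5$ per iteration for all $p\le1/2$. A small $\tau$ gives an arbitrarily small factor for any $p<1$ (Corollary 3.3).

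**(c) An exact Newton update.** Clipping at the quantile removes $\mu$ altogether. For every noise vector, the contraction factor is $O(\tau^{-1}\sqrt{s\log(en/s)/m})$ (Theorem 3.4).

**(d) A sandwich inequality for the product.** Infinitely large outliers maximize the effective step (Proposition 4.1). This is why local stability already implies global convergence.

| Method | Tuning | Outlier fraction | Guarantee |
|---|---|---|---|
| FHTP$_1$, GFHTP$_1$ in [1] | $\tau,\mu$ | $p<1/2$ | sufficient range of $\mu$ |
| Subgradient method [3] | two-phase schedule | conditions on the noise law | linear rate, optimal error |
| Huber estimator [10] | noise scale, penalty | $p<1$ | optimal error |
| Theorems 3.1, 3.2 | $\tau,\mu$ | $p\le1-\tau$, sharp | exact range of $\mu$, exact rate |
| Theorem 3.4 | $\tau$ | any noise vector | vanishing factor, optimal error |

### 1.4 Organization and Notations

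Section 2 describes the algorithms, and Section 3 states the results. Section 4 presents the key propositions. Section 5 compares our formulas with the experiments in [1], and Section 6 concludes. The proofs are in the appendices.

We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $\theta_\tau$ for the empirical $\tau$-quantile. Set
$$\alpha=1-p,\qquad q(y)=\Phi^{-1}\big(\tfrac{1+y}{2}\big),\qquad q(1)=\infty .$$
The vector $\mathbf v_J$ agrees with $\mathbf v$ on $J$ and vanishes elsewhere. The norm $\|\cdot\|$ is Euclidean, and $\|\mathbf v\|_{(K)}=\max_{|J|\le K}\|\mathbf v_J\|$.

Throughout, $\tau m$ is a positive integer, $s\le K\le n/2$, and $d=K\log(en/K)$. Constants $C,C'$ are absolute, and $C_\gamma$ depends only on $\gamma$.

## 2 Solving Algorithms

### 2.1 The Quantile-Truncated Update

Let $\widehat R(\mathbf u)$ be the sum of the $\tau m$ smallest entries of $|\mathbf b-\mathbf A\mathbf u|$, with ties broken arbitrarily. The update of [1] is
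$$\boldsymbol\Delta(\mathbf u)=\mu\sqrt{\pi/2}\;\widehat R(\mathbf u)\,\mathbf A^\top\mathrm{sign}(\mathbf b-\mathbf A\mathbf u). \tag{2.1}$$
Start from $\mathbf x^0=\mathbf 0$. Outer iteration $k$ begins with $\mathbf u=\mathbf x^{k-1}$ and has two parts.

1. *Thresholding step.* Let $J$ index the $K_k$ largest entries of $|\mathbf u+\boldsymbol\Delta(\mathbf u)|$. Set $\mathbf u\leftarrow(\mathbf u+\boldsymbol\Delta(\mathbf u))_J$.
2. *Pursuit steps.* Repeat $\mathbf u\leftarrow(\mathbf u+\boldsymbol\Delta(\mathbf u))_J$ any finite number of times, possibly zero. Call the result $\mathbf x^k$.

FHTP$_1$ has $K_k=s$. GFHTP$_1$ has $K_k=\min\{k,K\}$, which agrees with the graded scheme of [1] for the first $K$ iterations. We switch off the outer stopping tests in order to discuss convergence.

Let $k_0$ be the number of outer iterations with $K_k<s$. Thus $k_0=0$ for FHTP$_1$ and $k_0=s-1$ for GFHTP$_1$. We write $(\mathbf u^j)$ for the sequence of all iterates, inner ones included.

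### 2.2 The Clipped Update

Let $\mathrm{clip}_\theta(r)=\max\{-\theta,\min\{r,\theta\}\}$, applied entrywise. Our variant uses the same loops with
$$\boldsymbol\Delta(\mathbf u)=\frac m\tau\,\mathbf A^\top\mathrm{clip}_\theta(\mathbf b-\mathbf A\mathbf u),\qquad\theta=\theta_\tau(|\mathbf b-\mathbf A\mathbf u|). \tag{2.2}$$

## 3 Theoretical Results

### 3.1 The Convergence Region

For $p\le1-\tau$, define
$$\lambda=\sqrt{\pi/8}\,\mu\tau^2,\qquad g(y)=\frac{4\,(1-e^{-q(y)^2/2})}{\pi y^2},$$
$$G_+=g(\tau/\alpha),\qquad G_-=\begin{cases}1,&p\le1/2,\\ \alpha^{2\tau^2/\alpha^2},&p>1/2.\end{cases}$$
The critical coefficient is
$$\mu^*(p,\tau)=\frac{\sqrt{2\pi}}{\alpha^2\big(1-e^{-q(\tau/\alpha)^2/2}\big)},\qquad\text{so that}\quad\lambda G_+=\frac{2\mu}{\mu^*}. \tag{3.1}$$
The function $g$ increases from $1$ to $4/\pi$ on $(0,1]$; see Appendix A.2. Hence $2.50<\tau^2\mu^*<3.20$ for every admissible $p$.

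**Theorem 3.1 (Convergence).** Let $p\le1-\tau$ and $0<\mu<\mu^*$. Put
$$\rho=\max\{1-\lambda G_-,\ \lambda G_+-1\}<1,$$
and fix $0<\gamma\le(1-\rho)/3$. Suppose $m\ge C_\gamma\tau^{-2}d$. With probability at least $1-e^{-d}$, for all signals with $s\le K$ and all $k\ge k_0$, both algorithms with update (2.1) satisfy
$$\|\mathbf x^k-\mathbf x_0\|\le\gamma^{-2}(\rho+2\gamma)^{k-k_0}\|\mathbf x_0\|+C_\gamma\frac{\sigma_0}{1-p}\sqrt{\frac dm}.$$
The same bound holds for the inner iterates of outer iteration $k$.

**Theorem 3.2 (Sharpness and exact rate).** Let $\sigma_0=0$, $p<1$ and $0<\gamma<1$. Suppose $m\ge C_\gamma\min\{\tau,\alpha\}^{-2}d$. Fix $\mathbf x_0\ne\mathbf 0$ and $\mu>0$. With probability at least $1-e^{-d}$, no iterate of either algorithm with update (2.1) equals $\mathbf x_0$, and the following hold.

(i) If $p>1-\tau$, then $\mathbf u^j\not\to\mathbf x_0$.

(ii) If $p\le1-\tau$ and $\mu\ge(1+\gamma)\mu^*$, then $\mathbf u^j\not\to\mathbf x_0$.

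(iii) If $p\le1-\tau$ and $\mathbf u^j\to\mathbf x_0$, then for all large $j$,
$$\left|\frac{\|\mathbf u^{j+1}-\mathbf x_0\|}{\|\mathbf u^j-\mathbf x_0\|}-\Big|1-\frac{2\mu}{\mu^*}\Big|\right|\le\gamma .$$

Both theorems apply to every outlier vector with $pm$ nonzero entries. In particular, the asymptotically best coefficient is $\mu^*/2$, whatever the values of the outliers.

**Corollary 3.3.**

(i) Let $\tau=1/2$, $\mu=6$ and $m\ge Cd$. For any $p\le1/2$, with probability at least $1-e^{-d}$,
$$\|\mathbf x^k-\mathbf x_0\|\le C\,5^{-(k-k_0)}\|\mathbf x_0\|+C\sigma_0\sqrt{d/m}\qquad(k\ge k_0).$$

(ii) The choice $\mu=\sqrt{8/\pi}\,\tau^{-2}$ lies in the convergence region for every $p\le1-\tau$. It gives $\rho\le C(\tau/\alpha)^2\log(e/\alpha)$.

### 3.2 Exact Calibration for Arbitrary Noise

In the next theorem $\boldsymbol\eta$ need not be sparse, so we absorb $\mathbf e$ into it.

**Theorem 3.4.** Let $\mathbf b=\mathbf A\mathbf x_0+\boldsymbol\eta$ with any fixed $\boldsymbol\eta\in\mathbb R^m$. Let $\tau\le2/3$ and $\Theta=m\,\theta_{3\tau/2}(|\boldsymbol\eta|)$, and suppose $m\ge C\tau^{-2}d$. With probability at least $1-e^{-d}$, for all signals with $s\le K$ and all $k>k_0$, both algorithms with update (2.2) satisfy
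$$\|\mathbf x^k-\mathbf x_0\|\le\frac{C'}{\tau}\sqrt{\frac dm}\,\Big(\|\mathbf x^{k-1}-\mathbf x_0\|+\Theta\Big).$$

**Remark 3.5 (Comparison with other methods).** With $K=s$, the limiting error in Theorem 3.4 has the optimal order of [10], with inlier fraction $3\tau/2$. The algorithm does not know $\Theta$ and has no second phase as in [3]. The noise needs no symmetry, density or moments. The results of [3, 10] do cover more general matrices.

No prescribed step schedule can match the factor $1/5$ of Corollary 3.3(i), which holds even without pursuit steps. To see this, take $s=1$, a known support and no noise. Apart from exact hits, the subgradient then has two possible values, so $j$ prescribed steps reach at most $2^j$ points. The worst error over signal values in $[1,2]$ is therefore at least $2^{-j-1}$.

**Remark 3.6 (Two statements in [1]).** Our proofs use no result of [1], and they conflict with two of its statements.

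- The lower bound in [1, Proposition 4.1(ii)] applies an isometry estimate to rows selected using $\mathbf A$. For $p=0$ and $\tau=1/2$, it bounds $\widehat R(\mathbf u)/\|\mathbf u-\mathbf x_0\|$ below by about $0.40$. The true limit is $0.162$.
- The identity $\mathbf x^s=\mathbf x_0$ in [1, Theorem 3.5] has probability zero when $\mathbf x^0=\mathbf 0$, by Lemma B.1. Recovery is exact only in the limit.

## 4 The Roadmap and Keystone of the Proofs

Write $\mathbf h=\mathbf x_0-\mathbf u$, $\sigma^2=\|\mathbf h\|^2+\sigma_0^2$ and $\xi_i=m\eta_i$. For fixed $\mathbf h$, the scaled residuals $r_i=m(\mathbf b-\mathbf A\mathbf u)_i$ are independent $\mathcal N(\xi_i,\sigma^2)$ variables.

Let $\widehat F$ be the empirical distribution function of the $|r_i|$, and let $F=\mathbb E\widehat F$. For $\sigma>0$, let $f$ be the density of $F$. Then
$$\widehat R=\int_0^\infty(\tau-\widehat F(y))_+\,dy,\qquad R:=\int_0^\infty(\tau-F(y))_+\,dy=\int_0^\tau F^{-1}(v)\,dv. \tag{4.1}$$

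The mean of $\mathbf A^\top\mathrm{sign}(\mathbf b-\mathbf A\mathbf u)$ is $f(0)\mathbf h$. The step $1/f(0)$, which we call the Newton step, would therefore land on $\mathbf x_0$ on average. If $f$ were constant up to the $\tau$-quantile, then $2R/\tau^2$ would equal this step. We measure the discrepancy by the *gain*
$$G(\sigma)=\frac{2f(0)R}{\tau^2}.$$

**Proposition 4.1 (Sandwich inequality for the gain).** If $p\le1-\tau$, then $G_-\le G(\sigma)\le G_+$ for all $\sigma>0$. Moreover, $G(\sigma)\to G_+$ as $\sigma\to0$.

So for $p\le1/2$, no choice of outliers moves the gain out of $[1,4/\pi]$.

The next proposition passes to finite samples. Let $\epsilon=C_0\sqrt{d/m}$, and let $\mathcal E$ be the event of Lemma A.1, which has probability at least $1-e^{-d}$.

**Proposition 4.2 (One step).** Suppose $p\le1-\tau$ and $\epsilon\le\tau$. Put $\delta_0=(\epsilon/\tau)\sqrt{\log(e\tau/\epsilon)}$. On $\mathcal E$, for all $K$-sparse $\mathbf x_0,\mathbf u$ with $\sigma>0$, the update (2.1) satisfies
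$$\boldsymbol\Delta(\mathbf u)=\lambda G(\sigma)\mathbf h+\mathbf w,\qquad\|\mathbf w\|_{(K)}\le C\lambda\big(\delta_0\|\mathbf h\|+\epsilon\sigma_0/\alpha\big).$$

The usual analysis of hard thresholding loses a constant factor in each iteration, which would shrink the region. We avoid this loss with a norm that gives extra weight to errors outside $S$.

**Proposition 4.3 (Thresholding preserves the rate).** Suppose that for every $K$-sparse $\mathbf u$,
$$\boldsymbol\Delta(\mathbf u)=\kappa\mathbf h+\mathbf w,\qquad|1-\kappa|\le\rho,\qquad\|\mathbf w\|_{(K)}\le\delta\|\mathbf h\|+\zeta,$$
where $\kappa$ and $\mathbf w$ may depend on $\mathbf u$. Let $0<\gamma\le(1-\rho)/3$ and $\delta\le\gamma^3/2$. Then for $k\ge k_0$,
$$\|\mathbf x^k-\mathbf x_0\|\le\gamma^{-2}(\rho+2\gamma)^{k-k_0}\|\mathbf x_0\|+3\gamma^{-3}\zeta .$$
The same bound holds for the inner iterates of outer iteration $k$.

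These three propositions give Theorem 3.1. For Theorem 3.2, convergence forces the gain to approach $G_+$. If $\lambda G_+>2$, each step near $\mathbf x_0$ then increases the error.

## 5 Comparison with Reported Experiments

We ran no new simulations. The following values come from (3.1) with $\tau=1/2$.

| $p$ | 0 | 0.1 | 0.2 | 0.3 | 0.4 | 0.5 |
|---|---|---|---|---|---|---|
| $\mu^*$ | 12.32 | 12.21 | 12.04 | 11.78 | 11.31 | 10.03 |
| Asymptotic factor at $\mu=6$ | 0.026 | 0.017 | 0.003 | 0.019 | 0.061 | 0.197 |

Our constants do not certify the dimensions used in [1, Section 5], but the formulas agree with the observations reported there.

- The tuned value $\mu=6$ lies in the range $[5.01,6.16]$ of $\mu^*/2$.
- At $p=0.55$, recovery succeeds with $\tau=0.35$ and fails with $\tau=0.5$. This matches the condition $p\le1-\tau$.
- The pairs $(p,\tau)=(0.5,0.5)$ and $(0.2,0.8)$ both satisfy $p=1-\tau$, yet only the first works well with $\mu=6$. Their critical coefficients are $10.03$ and $3.92$, so the theory attributes the second outcome to the step size.

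## 6 Conclusions

For Gaussian measurements and oblivious outliers, the quantile-truncated residual estimates the Newton step at every distance from the signal. This determines the convergence region and the asymptotic rate of FHTP$_1$ and GFHTP$_1$. It also leads to a clipped update with no step parameter. We have not treated the boundary $\mu=\mu^*$, non-Gaussian matrices, or outliers that depend on $\mathbf A$.

## Appendix A. Proof of Convergence

### A.1 Preliminaries

Let $\mathbf z_i\sim\mathcal N(\mathbf 0,\mathbf I_{n+1})$ be the $i$th row of $m\mathbf A$, extended by one coordinate so that $me_i=\sigma_0z_{i,n+1}$. Put $\bar{\mathbf h}=(\mathbf h,\sigma_0)$. Then $r_i=\langle\mathbf z_i,\bar{\mathbf h}\rangle+\xi_i$.

The part of $\mathbf z_i$ orthogonal to $\bar{\mathbf h}$ is centered and independent of $r_i$. A one-dimensional integration therefore gives, for $\sigma>0$,
$$\mathbb E\big[\mathbf z_i\,\mathrm{sign}(r_i-y)\big]=\frac2\sigma\,\varphi\Big(\frac{y-\xi_i}{\sigma}\Big)\bar{\mathbf h}. \tag{A.1}$$

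**Lemma A.1.** Let $m\ge3d$, and let $\epsilon=C_0\sqrt{d/m}$ with $C_0$ a large absolute constant. With probability at least $1-e^{-d}$, the following hold for all $2K$-sparse $\mathbf h$ and all $y$:
$$|\widehat F(y)-F(y)|\le\epsilon, \tag{A.2}$$
$$\Big\|\frac1m\sum_i\big(\mathbf z_i\,\mathrm{sign}(r_i-y)-\mathbb E[\mathbf z_i\,\mathrm{sign}(r_i-y)]\big)\Big\|_{(K)}\le\epsilon, \tag{A.3}$$
$$\frac1m\sum_{i\notin T}|r_i|\,\mathbb I_{\{|r_i|>y\}}\le\sigma\big(\alpha e^{-y^2/(2\sigma^2)}+\epsilon\big)\qquad(y\ge0,\ \sigma>0). \tag{A.4}$$

*Proof.* We use two standard facts [18, Theorems 8.3.18 and 8.1.6].

- A class of indicators of VC dimension $V$ has covering numbers at most $(2/t)^{CV}$ at radius $t<1$, in $L^2$ of any probability measure.
- Let $\mathcal V\subset\mathbb R^m$ contain $\mathbf 0$ and have covering numbers $\mathcal N(t)$. For independent random signs $\boldsymbol\varsigma$, with probability at least $1-2e^{-x^2}$,
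$$\sup_{\mathbf v\in\mathcal V}|\langle\boldsymbol\varsigma,\mathbf v\rangle|\le C\int_0^\infty\sqrt{\log\mathcal N(t)}\,dt+Cx\,\mathrm{diam}\,\mathcal V .$$

Put $D=2K+1$ and $d'=D\log(e(n+1)/D)$, so that $d\le d'\le3d$. Fix $W\in\{\{1,\dots,m\},T^c\}$ and a set of $D$ coordinates that supports $\bar{\mathbf h}$. Take weights $\omega_i=1$, or $\omega_i=\langle\mathbf z_i,\mathbf c\rangle$ for a fixed unit vector $\mathbf c$. Define
$$X=\sup_{\bar{\mathbf h},y}\Big|\sum_{i\in W}\big(\omega_i\mathbb I_{\{r_i\le y\}}-\mathbb E\,\omega_i\mathbb I_{\{r_i\le y\}}\big)\Big|.$$

The indicators come from half-spaces in $\mathbb R^{D+1}$, so their VC dimension is at most $D+2$. Symmetrize, condition on the $\mathbf z_i$, and apply the two facts with the probability measure proportional to $\omega_i^2$. This gives
$$\|X\|_{L^{d'}}\le C\sqrt{d'}\,\big(\mathbb E\|\boldsymbol\omega\|^{d'}\big)^{1/d'}\le C'\sqrt{md'},$$
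where we used $d'\le m$. By Markov's inequality, $X\le e^{10}C'\sqrt{md'}$ except with probability $e^{-10d'}$.

Take a union bound over $W$, over the at most $e^{d'}$ coordinate sets, and over $\mathbf c$ in a $1/2$-net of each $D$-dimensional coordinate sphere. These nets have at most $e^{d'}5^D\le e^{3d'}$ points in total. The failure probability is at most $4e^{-6d'}\le e^{-d}$. By linearity in $\mathbf c$, the bound extends to all $D$-sparse unit vectors at the cost of a factor $2$. Left limits in $y$ extend it to the indicators $\mathbb I_{\{r_i<y\}}$.

The indicator in (A.2) and the sign in (A.3) are fixed linear combinations of such indicators and their limits. For (A.4), take $W=T^c$ and $\mathbf c=\bar{\mathbf h}/\sigma$, so that $r_i=\sigma\omega_i$ on $W$. Then use $\mathbb E[|Z|;|Z|>x]=\sqrt{2/\pi}\,e^{-x^2/2}$ for a standard normal $Z$. ∎

### A.2 Proof of Proposition 4.1

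Since $\int_0^yq(v)\,dv=\sqrt{2/\pi}\,(1-e^{-q(y)^2/2})$, we have
$$g(y)=\sqrt{8/\pi}\int_0^1\frac{q(yv)}{y}\,dv. \tag{A.5}$$
The function $q$ is convex, with $q(y)=\sqrt{\pi/2}\,y+O(y^3)$ near zero. Hence $g$ is increasing, $g(y)=1+O(y^2)$, and $g(1)=4/\pi$.

The gain is unchanged when $\sigma$ and all the $\xi_i$ are multiplied by the same positive number. For the two inequalities we may therefore take $\sigma=1$. Put
$$\beta=\frac1m\sum_ie^{-\xi_i^2/(2\sigma^2)}\in[\alpha,1].$$
Then
$$f(y)=\sqrt{2/\pi}\;e^{-y^2/2}\,\frac1m\sum_ie^{-\xi_i^2/2}\cosh(y\xi_i),\qquad f(0)=\sqrt{2/\pi}\,\beta .$$

*Upper bound.* Since $\cosh\ge1$,
$$F(y)\ge\beta\,(2\Phi(y/\sigma)-1). \tag{A.6}$$
Thus $F^{-1}(v)\le q(v/\beta)$ for $v<\tau$. By (4.1) and (A.5), $G\le g(\tau/\beta)\le g(\tau/\alpha)=G_+$.

*Lower bound.* Suppose $f\le Mf(0)$ on $[0,\tau/f(0)]$ for some $M\ge1$. Then
$$R\ge\int_0^{\tau/(Mf(0))}\big(\tau-Mf(0)y\big)\,dy=\frac{\tau^2}{2Mf(0)},$$
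so $G\ge1/M$. It remains to show that $M=1/G_-$ is admissible.

By Fourier inversion,
$$f(y)=\frac2\pi\int_0^\infty\cos(yt)\,e^{-t^2/2}\Big(\frac1m\sum_i\cos(\xi_it)\Big)dt .$$
The average in parentheses is at least $1-2p$. If $p\le1/2$, it is nonnegative. Then $f(y)\le f(0)$, and $M=1$ is admissible.

For general $p$ and $0\le y\le1$, use $\cosh x\le e^{x^2/2}$ and Jensen's inequality:
$$f(y)\le\sqrt{2/\pi}\,\frac1m\sum_i\big(e^{-\xi_i^2/2}\big)^{1-y^2}\le\sqrt{2/\pi}\,\beta^{1-y^2}=f(0)\beta^{-y^2}.$$
The resulting bound also holds for $y>1$, because $f\le\sqrt{2/\pi}$. Since $(\tau/f(0))^2\le2\tau^2/\alpha^2$, the value $M=\alpha^{-2\tau^2/\alpha^2}$ is admissible.

*Limit.* Now keep the $\xi_i$ fixed and let $\sigma\to0$. Then $\sigma f(0)\to\sqrt{2/\pi}\,\alpha$ and $F(\sigma y)\to\alpha(2\Phi(y)-1)$. By (A.6), the function $(\tau-F(\sigma y))_+$ is dominated by its limit, which is integrable because $\tau\le\alpha$. Therefore $R/\sigma\to\int_0^\tau q(v/\alpha)\,dv$, and $G(\sigma)\to G_+$. ∎

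### A.3 Proof of Proposition 4.2

Recall that $f(0)=\sqrt{2/\pi}\,\beta/\sigma$. We first show that
$$f(0)\,|\widehat R-R|\le C\tau^2\delta_0. \tag{A.7}$$

*Case $\beta\ge4\tau$.* Put $y_0=\sigma q(2\tau/\beta)\le C\sigma\tau/\beta$. By (A.6) and (A.2), $F(y_0)\ge2\tau$ and $\widehat F(y_0)\ge\tau$. So both integrands in (4.1) vanish beyond $y_0$. Hence $|\widehat R-R|\le\epsilon y_0$, which gives (A.7).

*Case $\beta<4\tau$.* Here $\alpha<4\tau$ as well. Put $y_0=\sigma\sqrt{2\log(e\tau/\epsilon)}$. Since $\tau\le\alpha$,
$$(\tau-\widehat F(y))_+\le\frac1m\,\#\{i\notin T:|r_i|>y\}.$$
By (A.4), the integral of the right side over $[y_0,\infty)$ is at most $3\sigma\epsilon$. The same bound holds for $F$, by the Gaussian tail formula. Thus $|\widehat R-R|\le\epsilon y_0+3\sigma\epsilon$. As $f(0)\le4\tau/\sigma$, (A.7) follows.

Now put $\widehat G=2f(0)\widehat R/\tau^2$. Then $|\widehat G-G|\le C\delta_0$, and in particular $\widehat G\le C$. The step size in (2.1) is
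$$t=\frac{2\lambda\widehat R}{\tau^2}=\frac{\lambda\widehat G}{f(0)}\le\frac{C\lambda\sigma}{\alpha}.$$
By (A.1) and (A.3) with $y=0$,
$$\mathbf A^\top\mathrm{sign}(\mathbf b-\mathbf A\mathbf u)=f(0)\mathbf h+\mathbf w',\qquad\|\mathbf w'\|_{(K)}\le\epsilon. \tag{A.8}$$
Hence $\mathbf w=\lambda(\widehat G-G)\mathbf h+t\mathbf w'$. The claim follows from $\sigma\le\|\mathbf h\|+\sigma_0$ and $\epsilon/\alpha\le\delta_0$. ∎

### A.4 Proof of Proposition 4.3

Define $N(\mathbf h)=\|\mathbf h_S\|+\gamma^{-1}\|\mathbf h_{S^c}\|$. Then $\|\mathbf h\|\le N(\mathbf h)\le2\gamma^{-1}\|\mathbf h\|$. For one step, write
$$\mathbf v=\mathbf u+\boldsymbol\Delta(\mathbf u)=\mathbf x_0-(1-\kappa)\mathbf h+\mathbf w,\qquad\nu=\delta\|\mathbf h\|+\zeta,$$
and let $\mathbf h'=\mathbf x_0-\mathbf v_J$ be the new error.

*The first $k_0$ iterations.* Every step satisfies
$$\|\mathbf h'\|\le\|(\mathbf x_0-\mathbf v)_J\|+\|\mathbf x_0\|\le(1-2\gamma)\|\mathbf h\|+\zeta+\|\mathbf x_0\|.$$
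By induction, all errors have norm at most $(\|\mathbf x_0\|+\zeta)/(2\gamma)$. In particular,
$$N(\mathbf x_0-\mathbf x^{k_0})\le\gamma^{-2}(\|\mathbf x_0\|+\zeta). \tag{A.9}$$

*A thresholding step with $|J|\ge s$.* We have $|S\setminus J|\le|J\setminus S|$, so $\|\mathbf v_{S\setminus J}\|\le\|\mathbf v_{J\setminus S}\|$ by the choice of $J$. Also $\mathbf h'_S=(\mathbf x_0-\mathbf v)_S+\mathbf v_{S\setminus J}$. Therefore
$$\|\mathbf h'_{S^c}\|=\|\mathbf v_{J\setminus S}\|\le\rho\|\mathbf h_{S^c}\|+\nu,\qquad\|\mathbf h'_S\|\le\rho\|\mathbf h_S\|+\rho\|\mathbf h_{S^c}\|+2\nu. \tag{A.10}$$
Since $\gamma\le1/3$, it follows that
$$N(\mathbf h')\le(\rho+\gamma)N(\mathbf h)+2\nu/\gamma\le(\rho+\tfrac43\gamma)N(\mathbf h)+2\zeta/\gamma. \tag{A.11}$$

*The pursuit steps that follow.* Each one multiplies the error on $J$ by $1-\kappa$, subtracts $\mathbf w_J$, and leaves the error off $J$ unchanged. Let $\bar\nu$ be the largest value of $\nu$ in these steps. Summing a geometric series shows that every error in the loop has the form
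$$\mathbf h''=\mathbf D\mathbf h'+\mathbf w'',\qquad\|\mathbf w''\|\le\frac{\bar\nu}{1-\rho}\le\frac{\bar\nu}{3\gamma},$$
where $\mathbf D$ is diagonal with entries in $[-1,1]$.

Thus $\bar\nu\le\delta\|\mathbf h'\|+\zeta+\delta\bar\nu/(3\gamma)$. As $\delta\le\gamma$, this gives $\bar\nu\le\frac32(\delta\|\mathbf h'\|+\zeta)$. Consequently,
$$N(\mathbf h'')\le(1+\delta\gamma^{-2})N(\mathbf h')+\gamma^{-2}\zeta .$$
Combining this with (A.11) yields
$$N(\mathbf h'')\le(\rho+2\gamma)N(\mathbf h)+2\gamma^{-2}\zeta .$$
Iterate this inequality from (A.9), using $1-\rho-2\gamma\ge\gamma$. ∎

### A.5 Proofs of Theorem 3.1 and Corollary 3.3

Work on $\mathcal E$. Since $\lambda G_+<2$ and $G_+\ge1$, we have $\lambda<2$. Propositions 4.1 and 4.2 give the hypothesis of Proposition 4.3, with $\delta=C\delta_0$ and $\zeta=C\epsilon\sigma_0/\alpha$.

If $\sigma=0$, then at least $\tau m$ residuals vanish. So $\boldsymbol\Delta(\mathbf u)=\mathbf 0$, and the hypothesis holds in this case too. For $C_\gamma$ large enough, $\delta\le\gamma^3/2$. This proves the theorem.

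For part (i) of the corollary, $\lambda=1.5\sqrt{\pi/8}$. Hence $[\lambda G_-,\lambda G_+]\subset[0.939,1.197]$, and we take $\gamma=10^{-3}$.

For part (ii), $\lambda=1$ and $G_+\le4/\pi<2$. Moreover, $G_+-1\le C(\tau/\alpha)^2$ and $1-G_-\le2(\tau/\alpha)^2\log(1/\alpha)$. ∎

## Appendix B. Proofs of Sharpness and Exact Calibration

### B.1 Proof of Theorem 3.2

**Lemma B.1.** Fix $\mathbf x_0\ne\mathbf 0$, $\boldsymbol\eta$ and $\mu$, and let $\sigma_0=0$. Almost surely, no iterate with update (2.1) equals $\mathbf x_0$.

*Proof.* Record the sign vector $\boldsymbol\varsigma$, the truncation set $\Gamma$ and the support $J$ used in each step up to a given iterate. For a fixed record, each step reads
$$\mathbf u\leftarrow\Big(\mathbf u+\mu\sqrt{\pi/2}\,\sum_{i\in\Gamma}\varsigma_i\big(\mathbf A(\mathbf x_0-\mathbf u)+\boldsymbol\eta\big)_i\;\mathbf A^\top\boldsymbol\varsigma\Big)_J .$$
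By induction, the iterate is a polynomial in the entries of $\mathbf A$ that vanishes at $\mathbf A=\mathbf 0$. It is therefore not identically $\mathbf x_0$, and it equals $\mathbf x_0$ only on a null set. There are countably many records. ∎

Work on the intersection of $\mathcal E$ with the event of Lemma B.1. Suppose $\mathbf u^j\to\mathbf x_0$. Then all sufficiently late supports contain $S$.

Consider a late step from support $J$ to support $J'$, with errors $\mathbf h$ and $\mathbf h'$. Here $\mathbf h\ne\mathbf 0$ is supported on $J$, and $\mathbf h'=(\mathbf h-\boldsymbol\Delta)_{J'}$. We claim that
$$\|\mathbf h'\|\ge\|(\mathbf h-\boldsymbol\Delta)_J\|. \tag{B.1}$$
For a pursuit step, $J'=J$ and there is nothing to prove. For a thresholding step, $|J'|\ge|J|$, and $\mathbf h-\boldsymbol\Delta=-(\mathbf u+\boldsymbol\Delta)$ off $S$. The set $J'\setminus S$ indexes the largest of those entries in absolute value, which proves (B.1).

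*(i)* If $p>1-\tau$, fewer than $\tau m$ residuals vanish at $\mathbf x_0$. The step sizes therefore tend to a positive limit $t_\infty$. Equation (A.8) does not require $p\le1-\tau$, and we may assume $\epsilon\le\alpha/2$. So
$$\big\|(\mathbf A^\top\mathrm{sign}(\mathbf b-\mathbf A\mathbf u))_J\big\|\ge\sqrt{2/\pi}\,\alpha-\epsilon\ge\alpha/4 .$$
By (B.1), $\liminf\|\mathbf h'\|\ge t_\infty\alpha/4$. This contradicts convergence.

*(ii) and (iii).* Put $\kappa_\infty=2\mu/\mu^*=\lambda G_+\ge\lambda$. By Proposition 4.1, $\lambda G(\|\mathbf h\|)\to\kappa_\infty$. For $C_\gamma$ large enough, Proposition 4.2 gives $\|\mathbf w\|_{(K)}\le\gamma\kappa_\infty\|\mathbf h\|/8$. The identity for $\mathbf h'$ bounds $\|\mathbf h'\|$ from above, and (B.1) bounds it from below. Together they give
$$\left|\frac{\|\mathbf h'\|}{\|\mathbf h\|}-|1-\kappa_\infty|\right|\le\frac{\gamma\kappa_\infty}{8}+o(1). \tag{B.2}$$

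If $\mu\ge(1+\gamma)\mu^*$, the lower limit of the ratio is at least $2(1+\gamma)(1-\gamma/8)-1>1$. This contradicts convergence and proves (ii). Hence convergence implies $\kappa_\infty<4$, and (B.2) gives (iii). ∎

### B.2 Proof of Theorem 3.4

Work on $\mathcal E$ with $\sigma_0=0$. We may assume $\epsilon\le\tau/6$. Let $\theta$ be the $\tau$-quantile of the $|r_i|$, so that (2.2) consists of the first $n$ coordinates of $(\tau m)^{-1}\sum_i\mathbf z_i\,\mathrm{clip}_\theta(r_i)$. We have
$$\mathrm{clip}_\theta(r)=\frac12\int_{-\theta}^\theta\mathrm{sign}(r-y)\,dy .$$
Since (A.3) holds for all $y$ at once, we may integrate it together with (A.1). This gives
$$\boldsymbol\Delta(\mathbf u)=\frac{F(\theta)}{\tau}\,\mathbf h+\mathbf w',\qquad\|\mathbf w'\|_{(K)}\le\frac{\epsilon\theta}{\tau}.$$
The identity also holds for $\mathbf h=\mathbf 0$, where the expectations vanish.

If $\mathbf h\ne\mathbf 0$, then $F$ is continuous. Since $\widehat F(\theta-)\le\tau\le\widehat F(\theta)$, (A.2) gives $|F(\theta)-\tau|\le\epsilon$.

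At least $3\tau m/2$ indices have $|\xi_i|\le\Theta$. For each of them, $|r_i|\le\Theta+2\|\mathbf h\|$ with probability at least $0.95$. Hence
$$\widehat F(\Theta+2\|\mathbf h\|)\ge1.4\,\tau-\epsilon\ge\tau,$$
so $\theta\le\Theta+2\|\mathbf h\|$. Altogether,
$$\boldsymbol\Delta(\mathbf u)=\mathbf h+\mathbf w,\qquad\|\mathbf w\|_{(K)}\le\delta\|\mathbf h\|+\zeta,\qquad\delta=\frac{3\epsilon}{\tau}\le\frac12,\quad\zeta=\frac{\epsilon\Theta}{\tau}.$$

Let $k>k_0$. By (A.10) with $\rho=0$, the thresholding step produces an error $\mathbf h'$ with
$$\|\mathbf h'\|\le3\big(\delta\|\mathbf x^{k-1}-\mathbf x_0\|+\zeta\big).$$
A pursuit step maps an error $\mathbf h$ to one of norm at most $\delta\|\mathbf h\|+\zeta+\|(\mathbf x_0)_{J^c}\|$, and $\|(\mathbf x_0)_{J^c}\|\le\|\mathbf h'\|$. By induction, every error in the loop has norm at most $2(\|\mathbf h'\|+\zeta)$. Thus
$$\|\mathbf x^k-\mathbf x_0\|\le6\delta\|\mathbf x^{k-1}-\mathbf x_0\|+8\zeta,$$
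which is the stated bound. ∎
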